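# The Price of Sample Splitting in Convex Data-Driven Stochastic Optimization: Matching Upper and Lower Bounds

Claude

*Autonomous unpublished manuscript*

***Abstract*— A finite-sample cost guarantee can be obtained without an ambiguity set by choosing a decision on one part of the data and bounding its expected cost on the rest. We determine how many samples this hold-out approach needs, in the worst case, to certify with probability 1/2 a cost that another valid method certifies with probability 0.99 from $N$ samples. For convex problems with at most $e^b$ scenarios and confidence $1-\delta$, the answer is of order $bN^2/\log(1/\delta)$. This holds when $\delta\le 1/20$ and $N$ and $b$ exceed constant multiples of $\log(1/\delta)$ and $\log N$, respectively. The upper bound comes from a procedure, not claimed to be computationally efficient, that converts any valid method into a hold-out method. The lower bound comes from a linear newsvendor problem on which distributionally robust optimization beats every hold-out method by this amount. In particular, no constant-factor increase in the sample size makes sample splitting a general substitute for ambiguity sets.**

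## I. Introduction

Consider the stochastic program

$$V(P):=\min_{x\in\mathcal X}\mu_P(x),\qquad \mu_P(x):=\mathbb E_{\xi\sim P}[f(x,\xi)],\tag{1}$$

where the distribution $P$ on a known set $\Xi$ is observed only through independent samples. A data-driven method returns a decision and an upper confidence bound (UCB) for its expected cost. At a given confidence level, a lower UCB means a less conservative method.

One source of such bounds is distributionally robust optimization (DRO). If an ambiguity set contains $P$ with high probability, the minimax cost over that set is a valid UCB [2], [3]. On a finite scenario set, relative-entropy DRO is the least conservative method in a large-deviations limit [4].

Cho and Yang [1] dispensed with the ambiguity set. They select a decision on half of the data and apply Hoeffding's inequality to its costs on the other half. In their experiments, this gave lower UCBs than three DRO methods. They left the reduction of the remaining conservativeness as future work. UCB minimization is also studied in [5].

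Both steps in [1] can be refined, so the underlying question concerns the architecture itself. *If selection and validation are done in the best possible way, can a hold-out method certify everything that other methods can, and with how much data?* One can always validate a competitor's decision on $N$ fresh samples. This reproduces its UCB up to an additive term of order $N^{-1/2}$, which suggests that a constant-factor increase in the data should close the gap.

Earlier work does not settle this. Cox [6] found the loss from splitting to be modest in a normal-means example. Splitting is typically inadmissible in exponential families [7], and conditionally valid procedures are dominated by unconditional ones [8]. Minimax limits of cross-validation as an estimator of risk appear in [9]. These results do not give the sample size needed to match an arbitrary competitor.

Two other results are close in form to ours. Blanc and Valiant [10] convert algorithms that tolerate oblivious data corruption into ones that tolerate adaptive corruption, at a cost polynomial in $N$ and $\log|\Xi|$. Kong and Valiant [11] show that estimating an optimal value can be quadratically easier than finding a good decision. In our separation, by contrast, the competitor must itself produce the decision that it certifies.

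We show that the constant-factor intuition is false and determine the correct rate. Our contributions are as follows.

- For convex problems with compact $\mathcal X$ and $\Xi$ and continuous $f$, we convert any valid $N$-sample method into a hold-out method that matches its UCB with probability at least $1-\delta-\varepsilon$. For fixed $\delta$ and $\varepsilon$, it uses $O(N+bN^2)$ training samples and $O(N)$ validation samples. Here $b$ bounds the relative entropy of $P$ from a known reference distribution, and $b=\log|\Xi|$ works for finite $\Xi$. The dimension of $x$ plays no role.
- We construct a linear problem and an ambiguity set for which every hold-out method needs $\Omega(bN^2/\log(1/\delta))$ samples. This matches our upper bound in $N$, $b$, and $\delta$ when $\delta\le1/20$, $N\gtrsim\log(1/\delta)$, and $b\gtrsim\log N$. The lower bound also covers sequential validation by betting.

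Several ingredients are known. We validate by betting [12]. Lemma 1 adapts the duality between log-optimal bets and reverse information projections [13], [14]. Updating a model until it passes a test that depends on the model is the idea behind [15]–[17], and our update is a logarithmic version of the hybrid argument [18]. The scale $N^2\log|\Xi|$ also arises in finite de Finetti theorems [19]. The lower bound was suggested by stabilizer states, which can be tested from far fewer copies than are needed to learn them [20].

Section II describes the conversion, and Section III analyzes it. Section IV presents the hard problem. Section V combines the two bounds, and Section VI concludes.

## II. Proposed Method

We work under the following assumption.

*Assumption 1:* The sets $\mathcal X\subset\mathbb R^n$ and $\Xi\subset\mathbb R^m$ are non-empty and compact, $\mathcal X$ is convex, and $f$ is continuous and convex in $x$.

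Let $u(x):=\max_{\xi\in\Xi}f(x,\xi)$ and $u^*:=\min_{x\in\mathcal X}u(x)$. Logarithms are natural. We write $\mathrm{KL}$ for relative entropy and $\mathrm{kl}(q\|p)$ for its value between Bernoulli distributions.

*Definition 1:* An $N$-sample *method* is a measurable, possibly randomized map from $N$ samples to a pair $(\hat x,\hat U)\in\mathcal X\times\mathbb R$. It is *valid at level $\delta$* if $\Pr[\mu_P(\hat x)\le\hat U]\ge1-\delta$ for every $P$ on $\Xi$. It *certifies* a target $t$ when $\hat U\le t$.

*Definition 2:* An $(M,L)$ *hold-out method at level $\delta$* uses $M$ training samples and $L$ validation samples. Its decision $\hat x$ depends only on the *training record* $\mathcal T$, which consists of the training samples and a random seed. For every value of $\mathcal T$ and every $P$, we require $\mu_P(\hat x)\le\hat U$ with probability at least $1-\delta$ over validation samples drawn from $P$.

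The UCB in Definition 2 may depend on all the data in any way. The method of [1] is a hold-out method with $M=L$, followed by a fallback to the robust solution when $u^*<\hat U$. Targets $t\ge u^*$ can be certified without data, and the fallback has no effect on whether a target $t<u^*$ is certified. We therefore fix a target $t<u^*$.

We call a measurable $\phi:\Xi^N\to[0,1]$ a *level-$\alpha$ test* if

$$\mathbb E_{R^N}[\phi]\le\alpha\quad\text{for every distribution }R\text{ with }V(R)>t.\tag{2}$$

Any competitor that is valid at level $\alpha$ gives such a test: let $\phi(z)$ be the probability that it certifies $t$ on the data $z$. This is all we use about the competitor.

A *bet* is a function

$$g_{x,\lambda}(\xi):=1+\lambda\,(t-f(x,\xi)),\qquad x\in\mathcal X,\quad 0\le\lambda\le\frac1{u(x)-t}.$$

The upper limit on $\lambda$ says exactly that $g_{x,\lambda}\ge0$ on $\Xi$. For a distribution $Q$ on $\Xi$, let $(x_Q,\lambda_Q)$ solve

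$$\max_{x,\lambda}\ \mathbb E_Q[\log g_{x,\lambda}(\xi)],\tag{3}$$

and let $g_Q$ be the corresponding bet. After rescaling $\lambda$ to $[0,1]$, the feasible set is compact and the objective is jointly upper semicontinuous in $(Q,t,x,\lambda)$. Hence a maximizer exists and can be chosen measurably in $(Q,t)$ [21, Proposition 7.33].

Choose $\beta\in(\alpha,1)$, put $p:=\alpha/\beta$, and choose $q\in(p,1)$. With $\kappa:=\frac{q(1-p)}{p(1-q)}>1$, define

$$\psi_Q(z):=\phi(z)\,\mathbf 1\Big\{\prod_{i=1}^Ng_Q(z_i)<\frac1\beta\Big\},\qquad W_Q(z):=1+(\kappa-1)\psi_Q(z).$$

Thus $\psi_Q$ marks the batches on which the competitor succeeds but the bet designed for $Q$ fails. For $0\le j\le N$, let $W_{Q,j}(z_1,\dots,z_j)$ be the mean of $W_Q$ when its last $N-j$ arguments are drawn independently from $Q$.

The method maintains a model $Q$ of the data and reweights it toward such batches, as follows.

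---

**Algorithm 1** Hold-out method for a test $\phi$ and a target $t$

**Input:** Reference distribution $Q_1$, $T$ training batches of size $N$, and validation samples $\xi_1,\dots,\xi_N$

1. For $\tau=1,\dots,T$, let $Q=Q_\tau$, let $z$ be the $\tau$th training batch, and set
$$r_j(\xi):=\frac{W_{Q,j}(z_1,\dots,z_{j-1},\xi)}{W_{Q,j-1}(z_1,\dots,z_{j-1})},\qquad \frac{dQ_{\tau+1}}{dQ_\tau}:=\frac1N\sum_{j=1}^Nr_j.$$
2. Draw $\hat\tau$ uniformly from $\{1,\dots,T\}$. Set $\hat x:=x_{Q_{\hat\tau}}$ and $\hat g:=g_{Q_{\hat\tau}}$.
3. The validation batch *passes* if $\prod_{i=1}^N\hat g(\xi_i)\ge1/\beta$. Set $\hat U:=t$ if it passes and $\hat U:=u(\hat x)$ otherwise.

**Output:** $(\hat x,\hat U)$

---

Each $r_j$ has $Q$-mean one and takes values in $[1/\kappa,\kappa]$. Therefore every $Q_\tau$ is a probability distribution equivalent to $Q_1$.

## III. Theoretical Properties

We first show that Algorithm 1 is valid and that it matches the competitor. We then record a robustness property shared by all hold-out methods.

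### A. Finite-Sample Performance Guarantee

*Theorem 1:* Algorithm 1 is a $(TN,N)$ hold-out method at level $\beta$. If two independent validation batches must both pass, it is a $(TN,2N)$ hold-out method at level $\beta^2$.

*Proof:* Fix the training record. If $\mu_P(\hat x)\le t$, both possible values of $\hat U$ are correct bounds. Otherwise $\mathbb E_P[\hat g]\le1$. By Markov's inequality, each batch then passes with probability at most $\beta$. ■

### B. Matching an Arbitrary Method

The next lemma shows that the bet designed for $Q$ keeps up with any competitor when the data come from $Q$.

*Lemma 1:* Under Assumption 1, for every level-$\alpha$ test $\phi$ and every $Q$, we have $\mathbb E_{Q^N}[\psi_Q]\le p$.

*Proof:* A convex combination of two bets is bounded above by a bet. Indeed, put $\lambda''=(1-s)\lambda+s\lambda'$ and $x''=((1-s)\lambda x+s\lambda'x')/\lambda''$, with $x''$ arbitrary if $\lambda''=0$. Convexity of $f$ gives

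$$0\le(1-s)g_{x,\lambda}+sg_{x',\lambda'}\le g_{x'',\lambda''},$$

which also shows that $\lambda''$ is admissible.

The optimal value of (3) is finite and non-negative, since $\lambda=0$ is feasible. Hence $g_Q>0$ $Q$-almost surely. For any bet $g$ and $s\in(0,1/2]$, optimality yields

$$\mathbb E_Q\big[s^{-1}\log(1-s+s\,g/g_Q)\big]\le0.$$

The integrand is at least $-2$, so Fatou's lemma as $s\downarrow0$ gives $\mathbb E_Q[g/g_Q]\le1$.

Define the measure $R_0$ by $dR_0:=dQ/g_Q$. We have shown that $\int g\,dR_0\le1$ for every bet $g$. Taking $\lambda=0$ gives $m_0:=R_0(\Xi)\le1$. Taking $\lambda=1/(u(x)-t)$ and rearranging gives

$$\int f(x,\xi)\,R_0(d\xi)+(1-m_0)\,u(x)\ge t\qquad\forall x\in\mathcal X.$$

Now $u(x)=\max_\nu\mu_\nu(x)$, where $\nu$ ranges over the weakly compact convex set of distributions on $\Xi$. The minimax theorem for continuous convex–concave functions [22] provides a single $\nu$ such that the distribution $R:=R_0+(1-m_0)\nu$ satisfies $V(R)\ge t$.

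The same theorem provides $R'$ with $V(R')=u^*>t$. Since $V$ is concave, (2) applies to $(1-s)R+sR'$ for every $s\in(0,1]$. Letting $s\downarrow0$ gives $\mathbb E_{R^N}[\phi]\le\alpha$. Since $R_0\le R$, we conclude that

$$\mathbb E_{Q^N}[\psi_Q]=\int\psi_Q(z)\prod_{i=1}^Ng_Q(z_i)\,R_0^N(dz)\le\frac1\beta\,\mathbb E_{R^N}[\phi]\le p.\qquad■$$

The training step transfers this conclusion from the model to the true distribution. The model need not become close to $P$ for this to work.

*Theorem 2:* Let Assumption 1 hold, let $t<u^*$, and let $\phi$ be a level-$\alpha$ test. Suppose that

$$\mathrm{KL}(P\|Q_1)\le b\qquad\text{and}\qquad T\ge\frac{bN}{\mathrm{kl}(q\|p)}.$$

Then Algorithm 1 certifies $t$ under $P$ with probability at least $\mathbb E_{P^N}[\phi]-q$.

*Proof:* Let $\pi_\tau:=\mathbb E_{P^N}[\psi_{Q_\tau}]$. Condition on the batches before the $\tau$th and write $Q=Q_\tau$. By concavity of the logarithm,

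$$\mathrm{KL}(P\|Q_\tau)-\mathrm{KL}(P\|Q_{\tau+1})=\int\log\Big(\frac1N\sum_{j=1}^Nr_j\Big)dP\ge\frac1N\sum_{j=1}^N\int\log r_j\,dP.$$

The function $r_j$ depends on the batch only through $z_1,\dots,z_{j-1}$, and $z_j\sim P$ is independent of these samples. The conditional mean of the right-hand side is therefore

$$\frac1N\sum_{j=1}^N\mathbb E[\log r_j(z_j)]=\frac1N\big(\mathbb E[\log W_Q(z)]-\log W_{Q,0}\big),$$

because the sum telescopes.

As $\psi_Q\in[0,1]$, concavity gives $\log W_Q\ge\psi_Q\log\kappa$. Lemma 1 gives $W_{Q,0}\le1+(\kappa-1)p=\frac{1-p}{1-q}$. The expected decrease in relative entropy is thus at least

$$\frac1N\Big(\pi_\tau\log\kappa-\log\frac{1-p}{1-q}\Big)=\frac1N\big((\pi_\tau-q)\log\kappa+\mathrm{kl}(q\|p)\big).$$

The total decrease over all batches is at most $b$. Summing over $\tau$ and taking expectations, we obtain

$$\big(\mathbb E[\pi_{\hat\tau}]-q\big)\log\kappa\le\frac{bN}T-\mathrm{kl}(q\|p)\le0.$$

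Hence $\mathbb E[\pi_{\hat\tau}]\le q$. The indicator that the validation batch passes is at least $\phi-\psi_{Q_{\hat\tau}}$, which proves the claim. ■

If $\Xi$ is finite and $Q_1$ is uniform, the entropy condition holds for every $P$ with $b=\log|\Xi|$. The target also need not be fixed in advance.

*Corollary 1 (Matching the UCB):* Let Assumption 1 hold and fix $Q_1$, $b$, and $\delta,\varepsilon\in(0,1)$. For every $N$-sample competitor valid at level $\delta$, there is a hold-out method at level $\delta$ with $M=O(N+bN^2)$ and $L=O(N)$ that has the following property. Whenever $\mathrm{KL}(P\|Q_1)\le b$, its UCB is at most the competitor's UCB on the first $N$ samples with probability at least $1-\delta-\varepsilon$. The implied constants depend only on $\delta$ and $\varepsilon$.

*Proof:* Run the competitor on the first $N$ training samples and take its UCB as the target $t$. If $t\ge u^*$, return a minimizer of $u$ with the bound $u^*$.

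Otherwise, put $\alpha=\delta\varepsilon/8$ and $s=\lceil8\varepsilon^{-2}\log(1/\alpha)\rceil$. Define a test on $sN$ samples that equals one if more than a fraction $\delta+\varepsilon/4$ of $s$ independent runs of the competitor certify $t$, averaging over any internal randomness. By Hoeffding's inequality, it has level $\alpha$.

Let $\Phi$ be the distribution function of the competitor's UCB under $P$. The test has $P$-mean at least $1-\alpha$ whenever $\Phi(t)\ge\delta+\varepsilon/2$. Since $t$ is drawn from $\Phi$, this condition fails with probability at most $\delta+\varepsilon/2$. Apply Theorems 1 and 2 to fresh data with batch size $sN$, $\beta=\delta$, and $q=\varepsilon/4$. The total failure probability is at most $\delta+\varepsilon/2+\alpha+q\le\delta+\varepsilon$. ■

*Remark 1:* No entropy condition is needed if the competitor reads each sample only through a measurable partition of $\Xi$ into at most $e^b$ cells, as in finite-precision computation. Take the cells as scenarios and replace $f$ by its supremum over each cell. Assumption 1 and $u$ are preserved. By the minimax theorem, the new optimal value at given cell masses is the supremum of $V(P)$ over all $P$ with those masses, so (2) is preserved as well. A guarantee for the larger cost is a guarantee for $f$.

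### C. Distributional Robustness

The method of [1] was shown there to be distributionally robust. A form of robustness is in fact forced on every hold-out method.

*Lemma 2:* Fix the training record of an $(M,L)$ hold-out method at level $\delta$. If some $R$ satisfies $\mu_R(\hat x)>t$, then with validation samples from $P$,

$$\Pr[\hat U\le t]\le\delta+\sqrt{L\,\mathrm{KL}(R\|P)/2}.$$

*Proof:* With validation samples from $R$, the event has probability at most $\delta$. Pinsker's inequality for $R^L$ and $P^L$ gives the result. ■

A hold-out method can therefore reliably certify only those decisions that meet the target throughout a neighborhood of $P$. The next section shows that such decisions can be much harder to find than decisions that can be certified by other means.

## IV. A Problem on Which Sample Splitting Fails

### A. Problem Description

Let $N$ be a multiple of 4, and let $d\ge150N$ and $k\ge16$ be integers. Fix $\delta\le1/20$ and put $\Lambda:=\log(2/\delta)$.

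We consider a newsvendor whose items are grouped into $d$ blocks. The set of items is

$$\Xi:=\{1,\dots,d\}\times G,\qquad G:=\mathbb F_2^k\times\mathbb F_2^k,$$

where $\mathbb F_2$ is the field with two elements. A customer requests one unit of a random item $\xi$, and the total stock is limited:

$$\mathcal X:=\Big\{x\in[0,1]^\Xi:\sum_\xi x_\xi\le N/4\Big\},\qquad f(x,\xi):=-x_\xi.\tag{4}$$

Identifying items with unit vectors gives $f(x,\xi)=-x^\top\xi$, so Assumption 1 holds.

For a list $A=(A_1,\dots,A_d)$ of symmetric $k\times k$ matrices over $\mathbb F_2$, let $P_A$ be uniform on the $K:=d2^k$ items of the form $(j,(a,A_ja))$. The optimal expected revenue is

$$v:=-V(P_A)=\frac N{4K}.$$

Since $u^*=-2^{-k}v$, every target $-(1-\eta)v$ with $\eta\le1/4$ is below $u^*$.

Define the matrix $H$ on $G\times G$ by

$$H\big((a,c),(a',c')\big):=(-1)^{a^\top c'+a'^\top c}.$$

It is symmetric and has orthogonal rows, so its spectral norm is $2^k$. By the symmetry of $A_j$, we have $H=1$ on any two points of the support of $P_A$ that lie in the same block.

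### B. An Ambiguity Set That Succeeds

The idea is that many positive signs of $H$ are possible only if $P$ is concentrated. In that case the items already requested must be likely to be requested again, even if no item has been seen twice.

Let $J$ consist of the first $N/4$ distinct blocks that appear among the first $N/2$ samples, or all of them if there are fewer. For $j\in J$, let $(j,w_j)$ be the first sample in block $j$, and let $B:=\{(j,w_j):j\in J\}$.

Among the last $N/2$ samples, let $N_j$ be the number in block $j$. Let $Z$ be the sum of $H(w_j,w)$ over those of these samples $(j,w)$ with $j\in J$. With $\Gamma:=\sum_{j\in J}N_j^2$, define

$$\mathcal A:=\Big\{Q:\ Q(B)\ge\frac{Z-6\sqrt{\Lambda\Gamma}}{2^{k-1}N}\Big\}.$$

The DRO method returns a solution and the optimal value of $\min_{x\in\mathcal X}\max_{Q\in\mathcal A}\mu_Q(x)$.

*Theorem 3:* For every $P$ on $\Xi$, we have $\Pr[P\in\mathcal A]\ge1-\delta$, so the DRO method is valid at level $\delta$. Under every $P_A$, it certifies $-(1-\varepsilon_0)v$ with probability at least $0.99$, where

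$$\varepsilon_0:=470\sqrt{\Lambda d}/N.$$

*Proof:* For a probability vector $\rho$ on $G$, put $y_\rho(w):=\min\{2^k\rho(w),2\}$. We first show that

$$\rho^\top H\rho\le\sum_w\rho(w)\,y_\rho(w).\tag{5}$$

Let $\rho':=2^{-k}y_\rho\le\rho$, and let $s$ be the total mass of $\rho-\rho'$. Since $y_\rho=2$ wherever $\rho>\rho'$, the right-hand side of (5) equals $2^k\|\rho'\|_2^2+2s$. The left-hand side is at most

$$\rho'^\top H\rho'+1-(1-s)^2\le2^k\|\rho'\|_2^2+2s,$$

which proves (5).

Now fix any $P$. Let $\rho_j$ be its conditional distribution within block $j$, and put $Y:=\sum_{j\in J}N_j\,y_{\rho_j}(w_j)$. Given the blocks of all $N$ samples, $Z-Y$ is a sum of independent terms indexed by $j\in J$. The $j$th term lies in $[-3N_j,N_j]$ and has non-positive mean by (5). By Hoeffding's inequality, with probability at least $1-\delta/2$,

$$Z\le Y+\sqrt{8\Lambda\Gamma}.\tag{6}$$

Next condition on the first $N/2$ samples instead. Then $Y/2$ is a sum of $N/2$ independent variables in $[0,1]$. Its mean $\bar y$ satisfies $2\bar y\le2^{k-1}NP(B)$, because $y_{\rho_j}\le2^k\rho_j$. The Chernoff bound gives

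$$\Pr[Y/2\ge s]\le\exp\big(-(s-\bar y)^2/(2s)\big)\qquad\text{for }s>\bar y,$$

and $(s-\bar y)^2/(2s)$ increases with $s$ in this range. Thus $Y/2-\bar y\le\sqrt{\Lambda Y}$ with probability at least $1-\delta/2$. Since $Y\le2\Gamma$, this implies

$$Y\le2^{k-1}NP(B)+\sqrt{8\Lambda\Gamma}.\tag{7}$$

As $2\sqrt8<6$, inequalities (6) and (7) together imply $P\in\mathcal A$.

Finally, let $P=P_A$. Among the first $N/2$ samples, the expected number that repeat an earlier block is at most $N^2/(8d)$. By Markov's inequality, $|J|<N/4$ with probability at most $N/(2d)\le1/300$.

Condition on a first half with $|J|=N/4$. All signs are positive, so $Z$ is binomial with mean $\zeta:=N^2/(8d)$. Also $\mathbb E[\Gamma]\le2\zeta$. By the inequalities of Chebyshev and Markov, $Z\ge\zeta-\sqrt{300\zeta}$ and $\Gamma\le600\zeta$, except with probability $2/300$. On this event,

$$Z-6\sqrt{\Lambda\Gamma}\ge\zeta-165\sqrt{\Lambda\zeta}\ge(1-\varepsilon_0)\zeta.$$

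Since $\zeta/(2^{k-1}N)=v$, the feasible decision $x=\mathbf 1_B$ has worst-case cost at most $-(1-\varepsilon_0)v$ over $\mathcal A$. ■

### C. Lower Bound for Hold-Out Methods

Until a block has been sampled about $k$ times, only an exponentially small part of its support can be identified. A slight change in $P_A$ then removes a fixed share of the revenue of any decision that the learner can find.

*Theorem 4:* Consider problem (4). Let $0<\eta\le1/4$, and suppose that

$$M\le\frac{dk}{10},\qquad L\le\frac{2^{k/4}}{100\eta^2}.$$

For every $(M,L)$ hold-out method at level $\delta$, there is an $A$ such that the method certifies $t=-(1-\eta)v$ under $P_A$ with probability less than $0.4$.

*Proof:* Draw $A_1,\dots,A_d$ independently and uniformly from the symmetric matrices. It suffices to bound the average probability of certification.

Let $M_j$ be the number of training samples in block $j$, and let $E_j$ be the linear span of their $a$-components. Call an item $(j,(a,c))$ *exposed* if $M_j>k/2$ or $a\in E_j$. Let $F$ be the set of exposed items and put $\omega:=P_A(F)$. Both are determined by the training record $\mathcal T$.

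A block with $M_j\le k/2$ contributes at most $2^{-k/2}/d$ to $\omega$. Moreover,

$$\Pr[M_j>k/2]\le2^{-k}\,\mathbb E[4^{M_j}]\le2^{-k}e^{3M/d}\le2^{-k/2}.$$

Hence $\mathbb E[\omega]\le2\cdot2^{-k/2}$. Except with probability $2\cdot2^{-k/4}\le1/8$, we have

$$\omega\le2^{-k/4}.\tag{8}$$

Given $\mathcal T$, the matrix $A_j$ is uniform among the symmetric matrices consistent with the data. For an unexposed item $(j,(a,c))$, choose a basis $e_1,\dots,e_k$ whose first $s\le k/2$ vectors span $E_j$ and in which $e_{s+1}=a$. Before conditioning, the entries $e_i^\top A_je_{i'}$ with $i\le i'$ are independent fair bits in any fixed basis. The data fix exactly those with $i\le s$. Thus the $k-s$ bits $e_{i'}^\top A_ja$ with $i'>s$ remain uniform, and

$$\mathbb E[P_A(\xi)\mid\mathcal T]\le2^{-k/2}/K\qquad\forall\xi\notin F.\tag{9}$$

The decision $\hat x$ is a function of $\mathcal T$. By Markov's inequality, except with probability $2\cdot2^{-k/2}\le1/128$,

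$$\sum_{\xi\notin F}\hat x_\xi P_A(\xi)\le\frac1{2K}\sum_{\xi\notin F}\hat x_\xi.\tag{10}$$

Fix $A$ and $\mathcal T$ for which (8) and (10) hold, and define the distribution

$$R(\xi):=P_A(\xi)\,\frac{1-2\eta\,\mathbf 1_F(\xi)}{1-2\eta\omega}.\tag{11}$$

We have $P_A(\xi)\le1/K$, $1/2\le1-2\eta$, and $1-2\eta\omega\ge1-\eta$. Therefore

$$-\mu_R(\hat x)\le\frac{1-2\eta}{1-\eta}\cdot\frac{\sum_\xi\hat x_\xi}K\le\frac{1-2\eta}{1-\eta}\,v<(1-\eta)v,$$

that is, $\mu_R(\hat x)>t$. Bounding relative entropy by the $\chi^2$-divergence gives

$$\mathrm{KL}(R\|P_A)\le\frac{4\eta^2\omega(1-\omega)}{(1-2\eta\omega)^2}\le8\eta^2\,2^{-k/4}.\tag{12}$$

By Lemma 2, the conditional probability of certifying $t$ is at most $\delta+0.2$. The average probability is thus at most $0.05+0.2+1/8+1/128<0.4$. ■

One might hope to do better by revising the decision after every observation, as in progressive validation [23]. The next result rules this out for validation by betting.

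*Proposition 1:* In the setting of Theorem 4, suppose that the total number $M$ of samples is at most both $dk/10$ and $2^{k/4}/(100\eta^2)$. For each $i\le M$, let $g_i:\Xi\to[0,\infty)$ be chosen from the first $i-1$ samples, with $\mathbb E_R[g_i]\le1$ whenever $V(R)>t$. Then, under some $P_A$, the running product of the $g_i(\xi_i)$ reaches $1/\delta$ with probability less than $0.4$.

*Proof:* Draw $A$ as before. Let $\bar P_i$ be the conditional distribution of $\xi_i$ given the earlier samples. Let $F_i$ be the set that they expose and $\omega_i$ its mass, which is non-decreasing in $i$. Stop the product before the first step with $\omega_i>2^{-k/4}$. By (8), stopping occurs with probability at most $1/8$.

Before stopping, define $R_i$ by (11) with $(\bar P_i,F_i,\omega_i)$ in place of $(P_A,F,\omega)$. Afterward, put $R_i=\bar P_i$. By (9), every atom of $R_i$ before stopping is less than $(1-\eta)/K$, so $V(R_i)>t$.

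If the samples have conditional distributions $R_i$, the stopped product is a non-negative supermartingale. By Ville's inequality, it reaches $1/\delta$ with probability at most $\delta$. By (12), the chain rule, and Pinsker's inequality, this sampling process is within total variation distance $0.2$ of the actual one. The average probability is therefore at most $\delta+0.2+1/8<0.4$. ■

*Remark 2:* Theorems 3 and 4 also hold for $f=-x^\top\xi$ when the support is the whole unit box. Samples that are not unit vectors are assigned to an extra block that never enters $J$, and the proofs are unchanged. The separation thus occurs within the tractable class described by Assumption 2 of [1].

## V. The Price of Sample Splitting

Let $S(N,b,\delta)$ be the smallest integer $S$ with the following property. Take any problem satisfying Assumption 1 with $\log|\Xi|\le b$, any $N$-sample competitor valid at level $\delta$, and any target $t$. Then some hold-out method at level $\delta$ with $M+L\le S$ certifies $t$ with probability at least $1/2$ under every $P$ for which the competitor does so with probability at least $0.99$.

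*Theorem 5:* There are absolute constants $C_0,c_1,c_2>0$ such that, whenever $\delta\le1/20$, $N\ge C_0\log(1/\delta)$, and $b\ge C_0\log N$,

$$c_1\frac{bN^2}{\log(1/\delta)}\le S(N,b,\delta)\le c_2\frac{bN^2}{\log(1/\delta)}.$$

The lower bound is attained by a linear problem and a DRO competitor.

*Proof:* For the upper bound, we may assume $t<u^*$. Run Algorithm 1 with uniform $Q_1$, two validation batches, and

$$\alpha=\delta,\qquad\beta=p=\sqrt\delta,\qquad q=0.28,\qquad T=\lceil bN/\mathrm{kl}(q\|p)\rceil.$$

By Theorem 1, the level is $\delta$. By Theorem 2, the probability that one batch passes, given $\mathcal T$, has mean at least $0.71$. By Jensen's inequality, both batches pass with probability at least $0.71^2>1/2$.

The ratio $\mathrm{kl}(0.28\|\sqrt\delta)/\log(1/\delta)$ is continuous and positive on $(0,1/20]$ and tends to $0.14$ as $\delta\downarrow0$. It is therefore bounded away from zero. The total sample size $(T+2)N$ then has the stated order.

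For the lower bound, we may assume that $N$ is a multiple of 4, since the competitor can discard up to three samples. Use problem (4) with

$$d=\Big\lfloor\frac{N^2}{1880^2\Lambda}\Big\rfloor,\qquad k=\lfloor b/3\rfloor,\qquad\eta=\frac14.$$

Then $\varepsilon_0\le1/4$. For sufficiently large $C_0$, we also have $d\ge150N$, $k\ge16$,

$$\log|\Xi|\le2\log N+2k\log2\le b,\qquad\text{and}\qquad\frac{dk}{10}\le\frac{2^{k/4}}{100\eta^2}.$$

By Theorem 3, DRO certifies $-3v/4$ with probability at least $0.99$ under every $P_A$. By Theorem 4, every hold-out method with $M+L\le dk/10$ does so with probability less than $0.4$ under some $P_A$. Hence $S(N,b,\delta)>dk/10$, which has the stated order. ■

In particular, no bound in terms of $N$ and $\delta$ alone is possible.

The revenue in the instance just used is very small compared with the range of the cost. Other parameters show that the loss also appears at the usual $N^{-1/2}$ scale.

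*Corollary 2 (First-order loss):* Fix $\delta\le1/20$ and $r\ge1$. There is a constant $c=c(r,\delta)>0$ such that, for every sufficiently large multiple $N$ of 4, an instance of (4), with costs in $[-1,0]$, has the following properties.

1. Under every $P_A$, the $N$-sample DRO method satisfies $\hat U\le V(P_A)+c/\sqrt N$ with probability at least $0.99$.
2. For every hold-out method at level $\delta$ with at most $rN$ samples, there is a $P_A$ under which $\hat U>V(P_A)+rc/\sqrt N$ with probability greater than $0.6$.

*Proof:* Take $d=150N$, so that $v=2^{-k}/600$ and $\varepsilon_0^2N$ depends only on $\delta$. Choose a constant integer $k\ge\max\{16,r\}$ with $2^{k/4}\ge100r^3\varepsilon_0^2N$, and put $c:=v\varepsilon_0\sqrt N$. The first claim is Theorem 3. The second is Theorem 4 with $\eta=r\varepsilon_0$, which is at most $1/4$ for large $N$. ■

*Remark 3:* Convexity cannot be dropped from the upper bound. Let $\mathcal X=\Xi=\{1,\dots,K\}$ with $K>2/\delta$, and let $f(x,\xi)=\mathbf 1\{x=\xi\}$. By Markov's inequality, a uniformly random decision with $\hat U=1/(\delta K)$ is valid without any data. A hold-out method must also be correct for the distribution obtained by mixing $P$ with an atom of weight $2/(\delta K)$ at $\hat x$. It therefore certifies the same value with probability at most $\delta+2L/(\delta K)$. For fixed $\delta\le1/20$, the required sample size is exponential in $b=\log K$.

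## VI. Conclusions

For convex problems with at most $e^b$ scenarios, in the parameter range of Theorem 5, we showed that replacing an arbitrary valid $N$-sample method by a hold-out method requires $\Theta(bN^2/\log(1/\delta))$ samples in the worst case. The architecture of [1] can therefore reproduce the guarantees of any DRO method on such problems at polynomial cost in data. No refinement of its two steps reduces that cost to a constant factor in general. The extra data are spent on finding a robust decision, since $2N$ validation samples suffice.

The lower bound is a worst-case statement. Its instances have algebraic structure and many decision variables, so it does not conflict with the experiments in [1]. Algorithm 1 requires integrating the competitor's output under a model distribution, and we make no claim about its running time. Whether the conversion can be made computationally efficient for natural problem classes remains open.

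## References

[1] Y. Cho and I. Yang, "Data-driven stochastic optimization using upper confidence bounds: Performance guarantees and distributional robustness," in *Proc. 62nd IEEE Conf. Decision and Control*, 2023.

[2] P. Mohajerin Esfahani and D. Kuhn, "Data-driven distributionally robust optimization using the Wasserstein metric: Performance guarantees and tractable reformulations," *Math. Program.*, vol. 171, pp. 115–166, 2018.

[3] D. Bertsimas, V. Gupta, and N. Kallus, "Robust sample average approximation," *Math. Program.*, vol. 171, pp. 217–282, 2018.

[4] B. P. G. Van Parys, P. Mohajerin Esfahani, and D. Kuhn, "From data to decisions: Distributionally robust optimization is optimal," *Manage. Sci.*, vol. 67, no. 6, 2021.

[5] S. Liu, M. Gao, and J. Hu, "Minimizing upper confidence bounds: A data-driven framework for stochastic programming," arXiv:2403.08966, 2024.

[6] D. R. Cox, "A note on data-splitting for the evaluation of significance levels," *Biometrika*, vol. 62, no. 2, 1975.

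[7] W. Fithian, D. Sun, and J. Taylor, "Optimal inference after model selection," arXiv:1410.2597, 2014.

[8] J. Goeman and A. Solari, "On selecting and conditioning in multiple testing and selective inference," arXiv:2207.13480, 2022.

[9] I. Nachum, R. Urbanke, and T. Weinberger, "Minimax limits of k-fold cross-validation via majority," arXiv:2605.25859, 2026.

[10] G. Blanc and G. Valiant, "Adaptive and oblivious statistical adversaries are equivalent," arXiv:2410.13548, 2024.

[11] W. Kong and G. Valiant, "Estimating learnability in the sublinear data regime," in *Proc. NeurIPS*, 2018.

[12] I. Waudby-Smith and A. Ramdas, "Estimating means of bounded random variables by betting," *J. R. Stat. Soc. B*, vol. 86, no. 1, 2024.

[13] P. Grünwald, R. de Heide, and W. Koolen, "Safe testing," *J. R. Stat. Soc. B*, vol. 86, no. 5, 2024.

[14] M. Larsson, A. Ramdas, and J. Ruf, "The numeraire e-variable and reverse information projection," *Ann. Statist.*, vol. 53, 2025.

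[15] L. Trevisan, M. Tulsiani, and S. Vadhan, "Regularity, boosting, and efficiently simulating every high-entropy distribution," in *Proc. IEEE Conf. Computational Complexity*, 2009.

[16] C. Dwork, M. P. Kim, O. Reingold, G. N. Rothblum, and G. Yona, "Outcome indistinguishability," in *Proc. STOC*, 2021.

[17] C. Dwork and P. Tankala, "Supersimulators," arXiv:2509.17994, 2025.

[18] A. C. Yao, "Theory and applications of trapdoor functions," in *Proc. FOCS*, 1982.

[19] M. Berta, L. Gavalakis, and I. Kontoyiannis, "A third information-theoretic approach to finite de Finetti theorems," in *Proc. IEEE Int. Symp. Information Theory*, 2024.

[20] D. Gross, S. Nezami, and M. Walter, "Schur–Weyl duality for the Clifford group with applications: Property testing, a robust Hudson theorem, and de Finetti representations," *Commun. Math. Phys.*, vol. 385, 2021.

[21] D. P. Bertsekas and S. E. Shreve, *Stochastic Optimal Control: The Discrete-Time Case*. Academic Press, 1978.

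[22] M. Sion, "On general minimax theorems," *Pacific J. Math.*, vol. 8, pp. 171–176, 1958.

[23] A. Blum, A. Kalai, and J. Langford, "Beating the hold-out: Bounds for K-fold and progressive cross-validation," in *Proc. COLT*, 1999.
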